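# A Direct Completeness Proof for Intuitionistic Euler-Venn Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Linker's theorem that the cut-free sequent calculus EDim for Euler-Venn diagrams is sound and complete for Heyting algebras. The theorem needs two conventions on degenerate diagrams, which we make explicit. All rules of EDim are instances of three pairs of schemata, and a countermodel is obtained by following unprovable premisses. The proof uses no translation into formulas, no inversion lemma and no completeness theorem for another calculus. Admissibility of weakening, contraction and cut follows, without bounds on the height of proofs.

## 1 Introduction

Euler-Venn diagrams carry information by shading zones and by omitting them. Linker [8] gave these two devices different intuitionistic meanings, defined a sequent calculus EDim for the resulting language, and proved it sound and complete. His completeness proof translates diagrams into formulas and invokes the completeness of the cut-free sentential calculus G3im [3, 9]. It then converts sentential proofs into diagrammatic ones, case by case, with the help of height-preserving inversions.

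It is natural to build a countermodel directly instead. The textbook method saturates an unprovable sequent, passing for example from $D\land E,\Gamma\Rightarrow\Delta$ to $D,E,D\land E,\Gamma\Rightarrow\Delta$, and orders the saturated sequents by inclusion of antecedents. But EDim works with multisets and has no structural rules, so justifying even this step calls for contraction. Moreover, the left premiss of its left implication rule discards the succedent that is being saturated.

We therefore do not saturate. We move from an unprovable sequent to an unprovable premiss, exactly as the rules supply it. The worlds of the model are the sequents at which no move retains the context, and the order is reachability. A diagram is evaluated by following it along a path until it is decomposed or the path ends. This takes a single induction with three cases (Lemma 3).

*Related Work.* The language, the calculus and the theorem are Linker's [8], and we know of no other proof for EDim. Reading countermodels off failed proofs is classical [5, 6, 11], and grouping rules by shape follows Smullyan's uniform notation [12]. Lahav and Avron [7] give uniform Kripke completeness proofs, but for calculi with all structural rules built in. Arai [1] uses rules that retain their principal formulas, and Cuconato [2] uses tableaux on sets. Closest in method are the countermodel constructions of Pinto and Dyckhoff [10] and of Ferrari, Fiorentini and Fiorino [4]. They also handle rules that consume their principal formulas, by means of refutation systems for terminating calculi. Refuting the hypothesis of an implication at a later world, as we do in Lemma 3, is familiar from such constructions. Our contribution is a form of the countermodel argument that applies to the rules of EDim directly, with no auxiliary calculus, loop check or structural lemma.

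*Structure of the paper.* Sections 2 and 3 fix the semantics and the diagrams. Section 4 presents the calculus and proves soundness and completeness. Section 5 derives the structural rules, and Sect. 6 concludes.

## 2 Intuitionistic Logic

A *Heyting algebra* is a bounded distributive lattice $(H,\sqcup,\sqcap,0,1)$ with an operation $\mapsto$ such that $x\sqcap a\le b$ iff $x\le a\mapsto b$. We write $-a$ for $a\mapsto0$. Empty meets are $1$ and empty joins are $0$. A *valuation* $\nu$ maps propositional variables to $H$.

The upward closed subsets of a preordered set $(W,\preceq)$ form a Heyting algebra under union, intersection and

$$X\mapsto Y=\{w\mid \text{every } u\succeq w \text{ in } X \text{ is in } Y\}.$$

**Lemma 1.** *In every Heyting algebra,*

$$a\mapsto b\;=\;\big((a\sqcap c)\mapsto b\big)\sqcap\big(a\mapsto(b\sqcup c)\big).$$

*Proof.* The inequality $\le$ holds because $\mapsto$ is antitone in its first argument and monotone in its second. Let $x$ be the right-hand side. Then $x\sqcap a\le b\sqcup c$ and $x\sqcap a\sqcap c\le b$. Hence $x\sqcap a=(x\sqcap a\sqcap b)\sqcup(x\sqcap a\sqcap c)\le b$. ∎

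## 3 Euler-Venn Diagrams

We recall the syntax and semantics of [8]. Let $L$ be a finite set of variables, called *contours*. A *zone* $z$ over $L$ is a pair $(\mathrm{in}(z),\mathrm{out}(z))$ of complementary subsets of $L$. Its values as a shaded zone and as a missing zone are

$$\nu(z)=\mathop{\sqcap}_{c\in\mathrm{in}(z)}\nu(c)\;\sqcap\mathop{\sqcap}_{c\in\mathrm{out}(z)}-\nu(c),\qquad \mu(z)=\Big(\mathop{\sqcap}_{c\in\mathrm{in}(z)}\nu(c)\Big)\mapsto\Big(\bigsqcup_{c\in\mathrm{out}(z)}\nu(c)\Big).$$

**Definition 1 (Diagrams).** There are three kinds of *unitary* diagram $d$ over $L$.

- A *Venn diagram* shows all zones and has a set $S(d)$ of *shaded* zones. Its value $\nu(d)$ is the join of the $\nu(z)$ with $z\in S(d)$.
- A *pure Euler diagram* has a set $M(d)$ of *missing* zones and no shading. Its value is the meet of the $\mu(z)$ with $z\in M(d)$.
- An *Euler-Venn diagram* has disjoint sets $M(d)$ and $S(d)$, which determine a pure Euler diagram $\mathsf{Euler}(d)$ and a Venn diagram $\mathsf{Venn}(d)$. Its value is $\nu(\mathsf{Euler}(d))\mapsto\nu(\mathsf{Venn}(d))$. If $M(d)=\emptyset$, it is a Venn diagram, and the two values agree.

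*Diagrams* are built from unitary ones with $\land,\lor,\to$, interpreted by $\sqcap,\sqcup,\mapsto$.

The Venn diagrams over $\emptyset$ are $\bot$ (unshaded) and $\top$ (shaded). The *positive literal* $c^+$ and the *negative literal* $c^-$ are the Venn diagrams over $\{c\}$ in which only the inside, respectively only the outside, is shaded. Their values are $\nu(c)$ and $-\nu(c)$. For a set $K$ of contours, $K^+$ and $K^-$ are the corresponding sets of literals.

Let $c\in L$. A zone $y$ over $L\setminus\{c\}$ has two extensions to $L$, which are called *adjacent at $c$*. The *reduction* $d\setminus c$ of a pure Euler diagram $d$ is the pure Euler diagram over $L\setminus\{c\}$ in which $y$ is missing iff both its extensions are missing in $d$.

**Definition 2 (Decompositions).** The *decompositions* of a diagram are listed in Table 1. Each has the form $\bigwedge\mathbf P$, $\bigvee\mathbf P$ or $\mathbf A\rhd\mathbf B$, where $\mathbf P,\mathbf A,\mathbf B$ are finite multisets of diagrams, whose members are the *parts*. The *value* of $\bigwedge\mathbf P$ is the meet of the values of its parts, and that of $\bigvee\mathbf P$ is their join. The value of $\mathbf A\rhd\mathbf B$ is $\nu(\bigwedge\mathbf A)\mapsto\nu(\bigvee\mathbf B)$.

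**Table 1.** Decompositions. In rows 7 and 9, $d_1$ and $d_2$ have the same kind and contours as $d$. The last column locates the corresponding rules in the extended version of [8].

| | Diagram | Decomposition | Rules |
|---|---|---|---|
| 1 | $D\land E$ | $\bigwedge(D,E)$ | Fig. 4 |
| 2 | $D\lor E$ | $\bigvee(D,E)$ | Fig. 4 |
| 3 | $D\to E$ | $D\rhd E$ | Fig. 4 |
| 4 | $c^-$ | $c^+\rhd\emptyset$ | Fig. 5a |
| 5 | Venn, no shaded zone | $\bigvee\emptyset$ | $L\bot$ |
| 6 | Venn, $S(d)=\{z\}$ | $\bigwedge(\mathrm{in}(z)^+,\mathrm{out}(z)^-)$ | Fig. 5c, $R\top$ |
| 7 | Venn, at least two shaded zones | $\bigvee(d_1,d_2)$ with $S(d_1)\cup S(d_2)=S(d)$ | Fig. 5b |
| 8 | pure Euler, $M(d)=\{z\}$ | $\mathrm{in}(z)^+\rhd\mathrm{out}(z)^+$ | Fig. 6c |
| 9 | pure Euler, at least two missing zones | $\bigwedge(d_1,d_2)$ with $M(d_1)\cup M(d_2)=M(d)$ | Fig. 6b |
| 10 | pure Euler, each missing zone adjacent to a missing zone | $\bigwedge(d\setminus c : M(d\setminus c)\ne\emptyset)$ | Fig. 6a |
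| 11 | Euler-Venn | $\mathsf{Euler}(d)\rhd\mathsf{Venn}(d)$ | Fig. 7 |

**Lemma 2.** *Under every valuation, a diagram has the same value as each of its decompositions.*

*Proof.* Except for row 10, this is immediate from Def. 1. If $z,z'$ are the extensions of a zone $y$ over $L\setminus\{c\}$, then $\mu(y)=\mu(z)\sqcap\mu(z')$ by Lemma 1. So $\nu(d\setminus c)$ is the meet of $\mu(z)$ over those $z\in M(d)$ whose adjacent zone at $c$ is also missing. In row 10, every $z\in M(d)$ occurs in this way for some $c$, and for that $c$ we have $M(d\setminus c)\ne\emptyset$. Hence the meet of the parts is $\nu(d)$. ∎

## 4 Sequent Calculus

A *sequent* $\Gamma\Rightarrow\Delta$ consists of two finite multisets of diagrams, the *antecedent* and the *succedent*. It is *valid* if $\nu(\bigwedge\Gamma)\le\nu(\bigvee\Delta)$ for all valuations in all Heyting algebras.

**Definition 3 (EDim).** The *axioms* are the sequents $c^+,\Gamma\Rightarrow\Delta,c^+$. Each decomposition of a diagram $D$ gives a left and a right rule with *principal* diagram $D$, except that row 5 has no right rule:

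$$\bigwedge\mathbf P:\qquad \frac{\mathbf P,\Gamma\Rightarrow\Delta}{D,\Gamma\Rightarrow\Delta}\qquad\quad\frac{(\Gamma\Rightarrow\Delta,P)_{P\in\mathbf P}}{\Gamma\Rightarrow\Delta,D}$$

$$\bigvee\mathbf P:\qquad \frac{(P,\Gamma\Rightarrow\Delta)_{P\in\mathbf P}}{D,\Gamma\Rightarrow\Delta}\qquad\quad\frac{\Gamma\Rightarrow\Delta,\mathbf P}{\Gamma\Rightarrow\Delta,D}$$

$$\mathbf A\rhd\mathbf B:\qquad \frac{(D,\Gamma\Rightarrow A)_{A\in\mathbf A}\quad(B,\Gamma\Rightarrow\Delta)_{B\in\mathbf B}}{D,\Gamma\Rightarrow\Delta}\qquad\quad\frac{\mathbf A,\Gamma\Rightarrow\mathbf B}{\Gamma\Rightarrow\Delta,D}$$

A *proof* is a finite tree of rule instances whose leaves are axioms or instances without premisses.

*Remark 1 (Degenerate diagrams).* Substituting Table 1 into the schemata yields exactly the calculus of [8], read with two conventions:

1. $L\bot$ applies to every unshaded Venn diagram, whatever its contours.
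2. Every rule instance without premisses closes a branch, as $L\bot$ and $R\top$ do.

They are not spelled out in [8], but completeness fails without either. If $d$ is the unshaded Venn diagram over $\{c\}$, then $d\Rightarrow{}$ is valid. Without (1), only row 11 could apply to it, and that rule repeats the sequent as a premiss. If $e$ is a pure Euler diagram without missing zones, then ${}\Rightarrow e$ is valid. Its only rule comes from row 10 and has no premisses, so (2) is needed. All results below refer to Def. 3, which includes both conventions.

**Theorem 1 (Soundness).** *Every sequent provable in EDim is valid.*

*Proof.* Axioms are valid, so it suffices to check that the schemata preserve validity. By Lemma 2, we may replace $\nu(D)$ by the value of the decomposition. The rules for $\bigwedge$ and $\bigvee$ then hold in every bounded distributive lattice, and the right rule for $\rhd$ holds by the definition of $\mapsto$.

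For the left rule for $\rhd$, put $g=\nu(\bigwedge\Gamma)$ and $x=\nu(D)\sqcap g$. The first group of premisses gives $x\le\nu(\bigwedge\mathbf A)$. Together with $x\le\nu(D)$, this gives $x\le\nu(\bigvee\mathbf B)$. The second group now yields $x\le\bigsqcup_{B\in\mathbf B}(\nu(B)\sqcap g)\le\nu(\bigvee\Delta)$. ∎

*The countermodel.* For each diagram other than a positive literal, *select* one decomposition, using

- row 6 only if the diagram is not a literal,
- rows 7 and 9 only with a partition into two non-empty sets of zones,
- row 10 only if no zone is missing, so that there are no parts, and
- row 11 only if the diagram is not a Venn diagram.

Table 1 always offers such a choice. Passing repeatedly to selected parts terminates: compound diagrams lead to unitary ones, Euler-Venn diagrams to Venn and pure Euler diagrams, these to diagrams with fewer shaded or missing zones or to literals, and $c^-$ to $c^+$. We can thus define the *weight* of a diagram as $1$ plus the sum of the weights of its selected parts. For the rest of this section, we use only the selected decompositions and their rules.

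Call a sequent *open* if these rules do not prove it. An open sequent is not an axiom, and *every rule instance with an open conclusion has an open premiss*.

**Definition 4 (Steps and Worlds).** A *step* leads from the open conclusion of a rule instance to an open premiss of that instance. A premiss, and a step to it, is *local* if it displays $\Delta$ in Def. 3. A *path* is a finite, possibly empty, sequence of consecutive steps, and it is *local* if all its steps are. A *world* is an open sequent from which no local step starts.

Inspection of the six schemata gives two facts.

- **(F1)** A local step replaces the principal diagram by some of its parts, and so lowers the total weight. Hence every open sequent has a local path to a world.
- **(F2)** A diagram leaves the antecedent only in a local step in which it is principal on the left. Along a local path, a diagram leaves the succedent only in a step in which it is principal on the right.

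Let $W$ be the set of worlds, and put $w\preceq u$ if there is a path from $w$ to $u$. In the Heyting algebra of upward closed subsets of $W$, define

$$\nu(c)=\{w\in W\mid c^+\text{ is in the antecedent of }w\}.$$

This set is upward closed by (F2), because positive literals are never principal.

**Lemma 3.** *Consider a path from an open sequent $s$ to a world $w$.*

*(a) If $D$ is in the antecedent of $s$, then $w\in\nu(D)$.*

*(b) If $D$ is in the succedent of $s$ and the path is local, then $w\notin\nu(D)$.*

*Proof.* We prove both claims, for all paths at once, by induction on the weight of $D$. By Lemma 2, we can compute $\nu(D)$ from the selected decomposition.

*Case 1: $D=c^+$.* By (F2), $D$ is still on the same side of $w$. Then (a) holds by the definition of $\nu$, and (b) holds because $w$ is not an axiom.

*Case 2: $D$ decomposes as $\bigwedge\mathbf P$ or $\bigvee\mathbf P$.* Claim (b) is trivial for row 5, where $\nu(D)=\emptyset$. In all other situations $D$ has a rule on its side, and all premisses of that rule are local. If $D$ were still on that side of $w$, an open premiss would give a local step from $w$. So by (F2), $D$ is principal in some step of the path. The sequent after this step contains, on the same side,

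- for $\bigwedge\mathbf P$: all parts in (a), and some part in (b);
- for $\bigvee\mathbf P$: some part in (a), and all parts in (b).

The induction hypothesis for these parts and the remaining path gives the claim.

*Case 3: $D$ decomposes as $\mathbf A\rhd\mathbf B$.*

(a) Let $u\succeq w$ lie in $\nu(A)$ for all $A\in\mathbf A$. We need $u\in\nu(B)$ for some $B\in\mathbf B$. Extend the given path to $u$. If $D$ leaves the antecedent along the extended path, then by (F2) it is replaced by some $B\in\mathbf B$, and $u\in\nu(B)$ by induction.

Otherwise $u$ has the form $D,\Gamma\Rightarrow\Delta$, and the left rule for $D$ has an open premiss. Since $u$ is a world, this premiss is not local, so it is $D,\Gamma\Rightarrow A$ for some $A\in\mathbf A$. By (F1), it has a local path to a world $v$, and $v\notin\nu(A)$ by induction. This is impossible, because $v\succeq u\in\nu(A)$ and $\nu(A)$ is upward closed.

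(b) The right rule for $D$ has no local premiss. So by (F2), $w$ has the form $\Gamma\Rightarrow\Delta,D$, and the premiss $\mathbf A,\Gamma\Rightarrow\mathbf B$ is open. By (F1), it has a local path to a world $u$, and $u\succeq w$. By induction, $u$ lies in $\nu(A)$ for every $A\in\mathbf A$, and in $\nu(B)$ for no $B\in\mathbf B$. Hence $w\notin\nu(D)$. ∎

**Theorem 2 (Completeness).** *Every valid sequent is provable in EDim (with the conventions of Remark 1), and the selected rules suffice.*

*Proof.* Let $\Gamma\Rightarrow\Delta$ be open. By (F1), it has a local path to a world $w$. By Lemma 3, $w$ lies in $\nu(\bigwedge\Gamma)$ but not in $\nu(\bigvee\Delta)$. So the sequent is not valid. ∎

For example, let $d$ be the fully shaded Venn diagram over $\{c\}$. A local step leads from ${}\Rightarrow d$ to the world ${}\Rightarrow c^+,c^-$, and a non-local step leads from there to the world $c^+\Rightarrow{}$. These two worlds form the usual countermodel to the excluded middle.

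*Remark 2.* Suppose that in a valid sequent every Venn or Euler-Venn diagram other than $\bot$ has a shaded zone, and every pure Euler diagram has a contour and a missing zone. Selected parts inherit these properties. The proof given by Theorem 2 then closes its branches only with axioms, $R\top$, and $L\bot$ for $\bot$ itself, so it needs neither convention.

## 5 Admissible Rules

**Corollary 1.** *In EDim as given by Def. 3, every sequent $D,\Gamma\Rightarrow\Delta,D$ is provable. Weakening and contraction are admissible on both sides. So is cut: if $\Gamma\Rightarrow\Delta,D$ and $D,\Gamma'\Rightarrow\Delta'$ are provable, then so is $\Gamma,\Gamma'\Rightarrow\Delta,\Delta'$.*

*Proof.* By Theorems 1 and 2, provability coincides with validity. The sequent $D,\Gamma\Rightarrow\Delta,D$ is valid, and weakening and contraction preserve validity by the lattice laws. For cut we argue as in [8]: if $g\le e\sqcup x$ and $x\sqcap g'\le e'$, then $g\sqcap g'\le e\sqcup(x\sqcap g')\le e\sqcup e'$. ∎

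Linker also states that weakening and contraction preserve the height of proofs. That refinement is separate from the soundness and completeness theorem, and we neither use nor reprove it.

## 6 Conclusion

We have reproved the soundness and completeness of EDim, with its conventions on degenerate diagrams made explicit. The diagrams enter the argument only through two facts: decompositions preserve values, and suitably selected decompositions terminate. The rest is one induction over three shapes of rule. The proof therefore applies unchanged to any further diagrammatic element whose rules follow the schemata of Def. 3 and for which these two facts hold.
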